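# Persistence-Based Clustering Recovers Entire Basins of Attraction Down to the Percolation Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algorithm ToMATo clusters a sample by climbing a density estimate on a neighborhood graph and merging peaks of low prominence. Its original guarantees need degrees of order at least $\log n$ and cover only the upper part of each basin of attraction. We remove both restrictions for Morse densities in dimension $d\ge2$. Wherever the graph is supercritical for continuum percolation, ToMATo labels the vertices of its large components correctly, uniformly on compact subsets of the basins. This gives an exact formula for the limiting error, which no partition into connected subgraphs can improve. In particular, ToMATo is consistent if and only if the degree diverges, however slowly. With a density-adaptive radius and nearest-neighbor reassignment of small clusters, every constant degree above the percolation threshold suffices.

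## 1 Introduction

In *mode-based clustering*, two points belong together when gradient ascent on the density takes them to the same mode [6, 9]. Graph methods replace this ascent by moves between neighboring sample points [12]. They are fast, but they stop at spurious local maxima. ToMATo, introduced by Chazal, Guibas, Oudot and Skraba [7], deals with such maxima by merging every peak of small prominence into a neighboring cluster.

The analysis in [7] leaves two questions. First, it identifies a cluster with a basin only above the level where that basin meets another prominent one. Second, it needs the sample to cover the space at a scale finer than the neighborhood radius, which forces degrees of order at least $\log n$. Later consistency results for hill-climbing also concern graphs dense enough for individual moves to point along the gradient [1, 3].

These arguments do not apply at bounded degree. A positive fraction of the vertices are then peaks, and a typical ascent ends after a bounded number of moves. The labels are determined by a long succession of merges, each involving a descent, and it is unclear whether they have any relation to the gradient flow.

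We prove that they follow it. Our contributions are the following.

*(i)* ToMATo recovers entire basins on the large components of the graph, throughout the supercritical region.

*(ii)* We compute its limiting error and deduce sharp degree thresholds for consistency, with and without reassignment of small clusters.

*(iii)* We describe the merges by routes along which labels are inherited, and show by a reflection argument that these routes have no sideways drift.

Section 2 describes the algorithm. Section 3 states the results and compares them with earlier work. Section 4 presents the intermediate results, Section 5 contains the proofs, and Section 6 concludes.

## 2 Methodology

### 2.1 Preliminaries

Let $X_1,\dots,X_n$ be i.i.d. with density $f$ on $\mathbb R^d$, where $d\ge2$ is fixed. We write $B(x,r)$ for a closed Euclidean ball and $V_d$ for the volume of the unit ball. Diameters are Euclidean. The abbreviation "w.h.p." means with probability tending to one. The positive constants $c,C$ may change from line to line.

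Let $\eta$ be a Poisson process of intensity $\lambda$ on $\mathbb R^d$, and let $G^\circ$ join its points at distance at most one. Let $\theta(\lambda)$ be the probability that a point added at the origin lies in an infinite component. The critical intensity $\lambda_c=\inf\{\lambda:\theta(\lambda)>0\}$ is positive and finite. We have $\theta(\lambda)<1$, and $\theta(\lambda)\to1=:\theta(\infty)$ as $\lambda\to\infty$ [17].

### 2.2 Neighborhood Graphs

Let $\hat f\ge0$ be a density estimate and let $\gamma\in\{0,1\}$. The *sample graph* joins two sample points $x,y$ when
$$n\,\max\{\hat f(x),\hat f(y)\}^{\gamma}\,|x-y|^d\le\kappa_n .$$
For $\gamma=0$ this is the *Rips graph* used in [7]. For $\gamma=1$ we call it the *adaptive graph*. Near a point $x$ with $f(x)>0$, the connection radius and the rescaled intensity are approximately
$$\delta(x)=\big(\kappa_n/(nf(x)^\gamma)\big)^{1/d},\qquad \lambda_n(x)=\kappa_nf(x)^{1-\gamma}.$$
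The mean degree there is approximately $V_d\lambda_n(x)$.

A sample point is called *large* if its component has diameter at least $n^{-1/d}\log^4n$.

### 2.3 Persistence-Based Clustering

Order the vertices by $\hat f$, breaking ties by index. The *top* of a cluster is the maximum of $\hat f$ on it.

**Algorithm 1 (ToMATo [7]).** Given $\tau>0$, process the vertices $v$ from highest to lowest.

1. If $v$ has no higher neighbor, create the cluster $\{v\}$.
2. Otherwise add $v$ to the cluster of its highest neighbor. Then scan its higher neighbors $w$ from highest to lowest. Merge the current clusters of $v$ and $w$ whenever the smaller of their tops is less than $\hat f(v)+\tau$.

We have fixed the scanning order to be the order in which the vertices are sorted. The original algorithm finally discards clusters whose top is below $\tau$. We omit that step.

The *completed* algorithm keeps the clusters with at least $\sqrt n$ points and gives every other sample point the label of its nearest kept point.

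## 3 Theoretical Results

**Assumption 1 (Density).** The density $f$ is $C^2$ with bounded first and second derivatives. It has finitely many critical points in $\{f>0\}$, all nondegenerate.

Let $m_1,\dots,m_J$ be the modes. The basin $A_j$ is the set of points whose gradient ascent line converges to $m_j$. The basins are open, and by the stable manifold theorem they cover $\{f>0\}$ up to a null set (see [3, 6]). For $i\ne j$ define
$$\tau_{ij}=\min\{f(m_i),f(m_j)\}-\sup_\pi\min_{x\in\pi}f(x)>0,$$
where $\pi$ ranges over curves from $m_i$ to $m_j$.

**Assumption 2 (Estimator).** For some $a>0$, w.h.p. $\|\hat f-f\|_\infty+\operatorname{Lip}(\hat f-f)\le n^{-a}$.

The estimator may depend on the sample in any way. The Gaussian kernel estimator with bandwidth $n^{-b}$, $0<b<1/(d+2)$, is an example (see [2]).

**Assumption 3 (Degree).** Either $\kappa_n=\kappa\in(0,\infty)$ is constant, or $\kappa_n\to\kappa=\infty$ and $\kappa_n/n\to0$.

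Put $\lambda(x)=\kappa f(x)^{1-\gamma}$. The *supercritical region* is $U=\{x:f(x)>0,\ \lambda(x)>\lambda_c\}$.

### 3.1 Recovery of the Basins

For $m_j\in U$, let $\hat C_j$ be the ToMATo cluster of the large sample point nearest to $m_j$.

**Theorem 1.** Let Assumptions 1–3 hold and fix $\tau>0$.

(i) Let $K\subset A_j\cap U$ be compact. W.h.p., a sample point of $K$ belongs to $\hat C_j$ if and only if it is large, and every point of $K$ is within $o(1)$ of $\hat C_j$.

(ii) If $m_i,m_j\in U$ are distinct and $\tau<\tau_{ij}$, then $\hat C_i\ne\hat C_j$ w.h.p.

### 3.2 Limiting Error and Degree Thresholds

The error of a partition of the sample is
$$\mathrm{Err}=1-\max\frac1n\sum_{j=1}^J\#(C_j\cap A_j),$$
where the maximum is over disjoint sets $C_1,\dots,C_J$, each a cluster or empty.

**Theorem 2.** Let Assumptions 1–3 hold, let $0<\tau<\min_{i\neq j}\tau_{ij}$, and suppose that $(\gamma,\kappa)\ne(1,\lambda_c)$. The error of ToMATo converges in probability to
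$$\mathcal E=\int_{\{f>0\}}\big(1-\theta(\lambda(x))\big)f(x)\,dx .$$
Every partition into connected subgraphs of the sample graph has error at least $\mathcal E-o_P(1)$. Consequently, among all sequences $\kappa_n=o(n)$, the error of ToMATo tends to zero if and only if $\kappa_n\to\infty$.

The remaining error at bounded degree comes from small components, which the completed algorithm reassigns.

**Theorem 3.** Under the hypotheses of Theorem 2, let $\gamma=1$.

(i) If $\kappa>\lambda_c$, the error of the completed algorithm tends to zero in probability. For each compact $K\subset A_j$, w.h.p. every sample point of $K$ receives the label of $\hat C_j$.

(ii) If $\kappa<\lambda_c$, the largest component of the graph has $o_P(n)$ vertices.

The critical mean degree $V_d\lambda_c$ is numerically about $4.5$ for $d=2$ and $2.7$ for $d=3$ [8]. It tends to one as $d\to\infty$ [16].

### 3.3 Comments and Discussions

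#### 3.3.1 Comments on Recovery of the Basins

The results of [7] apply to Lipschitz densities on manifolds, a broader setting than ours, but cover only part of each basin. The guarantee for Quickshift++ [11] is likewise restricted to part of each basin. Arias-Castro and Qiao [3] prove consistency on entire basins for Max Shift, which is the climbing step of ToMATo. Arias-Castro, Coda and Qiao [1] treat a version that climbs the vertex degrees. When $\kappa_n\gg\log n$, Theorem 1 follows from the Euler scheme argument used in [3]. Our new results concern smaller degrees, in particular bounded ones, where the merges determine the labels.

#### 3.3.2 Comments on the Thresholds and the Technique

Hartigan [10] and Penrose [15] used percolation to prove fractional consistency of single linkage, and the function $\theta$ plays a similar role there. Their targets are components of a level set, which lie a positive distance apart. Basins touch each other, and one component of our graph may extend over all of them.

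We use the local uniqueness theorem of Penrose and Pisztora [18] and standard block renormalization. Our pockets and outlets resemble the ponds and outlets of invasion percolation [5]. Break points go back to Kuczek [13]. Absence of drift by symmetry is familiar from directed forests on Poisson points [4].

## 4 Error Analysis

### 4.1 Routes in an Ordered Graph

An *ordered graph* is a locally finite graph $G$ with an injective height function $h$ on its vertices. We write $G_{>t}$ and $G_{\ge t}$ for the subgraphs induced above height $t$. The sample graph is ordered as in Algorithm 1.

Fix a finite vertex set $S$. An *$S$-pocket* is a component of some $G_{>t}$ or $G_{\ge t}$ that is contained in $S$. If the component of $w$ in $G$ is not contained in $S$, put
$$T_S(w)=\max\Big\{\min_{v\in\pi}h(v):\ \pi\text{ is a path from }w\text{ to a vertex outside }S\Big\},$$
and let $b_S(w)$ be the vertex of height $T_S(w)$. Call $v$ an *$S$-outlet* if $b_S(v)=v$. All vertices outside $S$ are outlets, and so are all vertices $b_S(w)$.

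An outlet $v\in S$ has a neighbor $w$ with $T_S(w)>h(v)$. Take the highest such $w$ and call $b_S(w)$ the *successor* of $v$. The *$S$-route* from a vertex $x$ starts at $b_S(x)$ and takes successors until it leaves $S$. Heights increase strictly along a route. The definitions give two facts.

- **(R1)** If $b_S(w)\ne w$, the component of $w$ in $G_{>T_S(w)}$ is a pocket adjacent to $b_S(w)$.
- **(R2)** If $w$ defines the successor of $v$, every neighbor of $v$ higher than $w$ lies in a pocket of $G_{>h(v)}$.

**Lemma 1.** In the sample graph, suppose that $\hat f$ oscillates by less than $\tau$ on the union of $S$ and its neighbors. Then the $S$-route from $x$ lies in the ToMATo cluster of $x$.

A route depends on connections far ahead of its current position. To reveal it gradually, we define the *exploration* from a vertex $x_1$. Let $S_0=\emptyset$ and $S_i=\{x_1,\dots,x_i\}$, and let $x_{i+1}$ be the last vertex of the $S_i$-route from $x_1$. The exploration ends if $S_i$ is a whole component. The vertex $x_{i+1}$ is a neighbor of $S_i$. It is determined by the edges touching $S_i$ and the order of their endpoints.

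**Lemma 2.**

(i) If $S\subset S'$ are finite and the last vertex of the $S$-route from $x$ is an $S'$-outlet, then the $S'$-route from $x$ begins with the $S$-route.

(ii) If the highest neighbor of $x_i$ is higher than all of $x_1,\dots,x_i$, then it equals $x_{i+1}$.

(iii) If $x_i$ is the first explored vertex outside a finite set $S$, then the $S$-route from $x_1$ is contained in $S_i$.

### 4.2 Routes in the Poisson Graph

Write points as $x=(h(x),x^\perp)\in\mathbb R\times\mathbb R^{d-1}$ and order $G^\circ$ by the first coordinate. Fix $\lambda_->\lambda_c$. In this subsection $L$ is a sufficiently large power of two, and
$$M=L^{2d+12},\qquad \lambda_-\le\lambda\le L^2 .$$
Constants do not depend on $L$ or $\lambda$.

An ordered graph $G$ on points of $\mathbb R^d$ is a *$q$-perturbation* of $G^\circ$ in a region if two conditions hold. Its edges touching the region have length at most two. After deleting a set of at most $q$ points, called *defects*, the two graphs have the same vertices, edges and order in the region.

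**Proposition 1.** For each fixed $q$ there is $L'=CL$ such that the following holds with probability at least $1-e^{-cL}$. Let $R\in\{M,M^2\}$, and let $G$ be any $q$-perturbation of $G^\circ$ in $[-5R,5R]^d$.

(i) Every connected set $A\subset B(0,R)$ of $G$ with diameter at least $L'$ is joined to a vertex with first coordinate greater than $2R$, by a path that never goes below the lowest vertex of $A$.

(ii) Some connected set $\Gamma\subset[-R,R]^d$ of $G$ passes within $L'$ of every point of this cube and meets every connected set in the cube with diameter at least $L'$.

The next proposition is the main step.

**Proposition 2.** Add the origin to $\eta$, explore from it, and stop at the first vertex above height $3M$. With probability at least $1-e^{-cL}$, every explored vertex $x$ satisfies $|x^\perp|\le M/L$.

### 4.3 Routes in the Sample Graph

**Proposition 3.** Let Assumptions 1–3 hold and fix $\tau>0$.

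(i) Let $K\subset U$ be compact and free of critical points. W.h.p., the cluster of every large sample point $x\in K$ contains a point $x'\neq x$ such that, uniformly in $x$,
$$|x'-x|=o(1),\qquad \frac{x'-x}{|x'-x|}=\frac{\nabla f(x)}{|\nabla f(x)|}+o(1).$$

(ii) Let $B(z_0,2r)\subset U$. W.h.p., the large sample points of $B(z_0,r)$ are connected to one another inside $B(z_0,2r)$, and every point of $B(z_0,r)$ is within $o(1)$ of a large sample point.

(iii) For every Borel set $E\subset\{f>0\}$, the fraction of the sample that is large and lies in $E$ converges in probability to $\int_E\theta(\lambda(x))f(x)\,dx$.

## 5 Proofs

We use the Mecke formula and the Harris–FKG inequality for Poisson processes [14], together with two further known results.

**Fact 1** ([18]; see [17, Proposition 10.13]). Call a cube of side $s$ *good* if the subgraph of $G^\circ$ induced in it has exactly one component of diameter at least $s/10$, and this *main component* comes within distance one of every face. For $d\ge2$ and fixed $\lambda>\lambda_c$, the probability that a cube is good tends to one as $s\to\infty$.

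**Fact 2** (Phragmén–Brouwer property; see [19, Chapter II]). If none of finitely many disjoint closed subsets of a box separates two given points of the box, then their union does not separate them.

### 5.1 Proofs Related to Section 4.1

**Proof of Lemma 1.** Clusters are always connected sets of processed vertices. If $\hat f$ oscillates by less than $\tau$ on a component of $G_{>t}$, every merge test inside that component succeeds. Hence:

$(\ast)$ *Such a component is exactly one cluster once the vertices above $t$ have been processed.*

Let $v$ be adjacent to a pocket $P$ of $G_{>h(v)}$. When $v$ is processed, $P$ is a cluster with top less than $\hat f(v)+\tau$, so it joins the cluster of $v$. By (R1), $w$ and $b_S(w)$ therefore always share a cluster.

Now let $w$ define the successor of $v\in S$. If $w$ is the highest neighbor of $v$, they share a cluster. Otherwise, by (R2), the cluster of $v$ consists of $v$ and pockets when $w$ is scanned. Its top is less than $\hat f(v)+\tau$, so it merges with the cluster of $w$. Thus $v$ shares a cluster with its successor. ∎

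**Proof of Lemma 2.** (i) Note that $T_{S'}\le T_S$. Write the $S$-route as $v_0,\dots,v_m$ with $v_i=b_S(w_i)$, where $w_0=x$ and $w_i$ defines the successor of $v_{i-1}$.

Suppose that $v_i$ is an $S'$-outlet. By (R1), $T_{S'}(w_i)\ge h(v_i)=T_S(w_i)$, so $b_{S'}(w_i)=v_i$. If $i\ge1$, then $T_{S'}(w_i)>h(v_{i-1})$, so $v_{i-1}$ is an $S'$-outlet. Its neighbors higher than $w_i$ satisfy $T_{S'}\le T_S\le h(v_{i-1})$, so its $S'$-successor is $v_i$. Backward induction from $i=m$ proves the claim.

(ii) The highest neighbor lies outside $S_i$, so $x_i$ is an $S_i$-outlet with that neighbor as its successor. By (i), the $S_i$-route passes through $x_i$.

(iii) Apply (i) to $S_{i-1}\subset S$. The two routes coincide because $x_i\notin S$. ∎

### 5.2 Proofs Related to Section 4.2

**Proof of Proposition 1.** Fix a small $\varepsilon=\varepsilon(d)$. For fixed $s$, the probability that a cube is good is continuous in $\lambda$. It tends to one as $\lambda\to\infty$, since a cube is good when all cells of a fine subdivision are occupied. By Fact 1 and compactness, for each $\lambda\ge\lambda_-$ we can make this probability at least $1-\varepsilon$ by choosing $s\ge16$ from a fixed finite set of powers of two.

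*Claim.* Fix an axis-parallel box $\mathcal B$ whose side lengths are multiples of $M$ and at most $4M^2$. With probability at least $1-e^{-cL}$, after any $q$ points are deleted, the graph induced in $\mathcal B$ has a component that passes within $C_0L$ of every point of $\mathcal B$ and contains every connected set of diameter at least $C_0L$.

Consider the cubes of side $s$ in $\mathcal B$ with corners on the grid of mesh $s/4$ anchored at a corner of $\mathcal B$. The closed Voronoi cells of their centers tile $\mathcal B$. If $p$ lies in the cell of a cube, that cube contains $B(p,3s/8)\cap\mathcal B$. If two cells share a face and both cubes are good, their main components intersect: the first contains a path of diameter at least $3s/4-2$ in the overlap.

Call a cell *blocked* if its cube is not good or contains a deleted point. Deletions block at most $5^dq$ cells. There are at most $(4M^2)^dC_d^L$ connected unions of $L$ cells, with $C_d$ depending only on $d$. Each cube meets at most $9^d$ cubes, so the probability that at least half of $L$ given cubes are not good is at most $2^L\varepsilon^{L/(2\cdot9^d)}$. For small $\varepsilon$, therefore, with probability at least $1-e^{-cL}$ and for every choice of deletions, each component of the union $F$ of blocked cells lies in a cube of side $sL$.

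Since $d\ge2$, the complement of such a cube in $\mathcal B$ is connected. Define the *hull* of a component of $F$ by adding everything that it separates from this complement. Hulls are closed and connected, have diameter at most $sL\sqrt d$, and are pairwise disjoint or nested. Every connected subset of $\mathcal B$ with larger diameter thus contains a point outside all hulls. By Fact 2, any two such points are joined by a curve in $\mathcal B\setminus F$. The main components of their cubes consequently lie in one component $\Gamma$ of the graph.

Applying this to line segments shows that $\Gamma$ passes within $C_0L$ of every point. For a connected vertex set of diameter at least $C_0L$, take a point $p$ on one of its edges outside all hulls. The set contains a path of diameter at least $3s/8-2\ge s/10$ in the cube of $p$, so it meets $\Gamma$. This proves the claim.

Apply the claim to $[-R,R]^d$. Also apply it to $\eta\setminus\{y\}$ in the box $[h(y),h(y)+4R]\times[-R,R]^{d-1}$, for every $y\in\eta\cap B(0,R)$. By the Mecke formula, the union bound costs a factor polynomial in $L$.

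Take $L'=4(q+1)C_0L$. A connected set of $G$ with diameter at least $L'$ contains a simple path without defects whose diameter is at least $3C_0L$. This gives (ii). For (i), remove the lowest vertex $y$ of that path. One remaining piece has diameter at least $C_0L$, so it is joined inside the box above $y$, avoiding the defects, to a vertex with first coordinate greater than $2R$. All vertices used are higher than $y$ in both orders. ∎

**Proof of Proposition 2.** Let $G$ be the graph on $\eta\cup\{0\}$. It is a $1$-perturbation of $G^\circ$, and we take $L'$ accordingly. All routes in this proof are the $S_i$-routes from the origin that occur before the exploration is stopped. In particular, $S_i$ has no vertex above height $3M$.

Call a vertex $y$ *free* if it is joined in $G_{\ge h(y)}$ to a vertex above height $4M$. By Lemma 2(i), a free explored vertex lies on all later routes.

*Step 1: a crude bound on displacement.* Put $\ell=4LL'$. Consider sequences of $m$ points of $\eta\cap B(0,M^2)$ with increasing heights, total height gain at most $2\ell$, and consecutive distances at most $2L'$. Their expected number is at most
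$$\lambda(2M^2)^d\,\frac{\big(2\lambda\ell(4L')^{d-1}\big)^{m-1}}{(m-1)!},$$
which is at most $e^{-L}$ for $m=\lceil CL^{d+3}\rceil$. Let $\Omega$ be the event that no such sequence exists and that the conclusion of Proposition 1 holds.

On $\Omega$, Proposition 1(i) with $R=M^2$ shows that every pocket meeting $B(0,M^2/2)$ has diameter less than $L'$. By (R1), a route starts within $2L'$ of the origin and takes steps of length at most $2L'$ while it remains in $B(0,M^2/3)$. Hence
$$\text{a route moves at most }\Delta:=CL^{d+4}\text{ while gaining height at most }2\ell.\tag{1}$$
Its total height gain is at most $4M$, so it stays within $CML^{d+2}<M^2/3$ of the origin.

This ball contains finitely many points. Thus, on $\Omega$, the exploration either passes height $3M$ or exhausts a component. An exhausted component is a pocket, so it has diameter less than $L'$ and the proposition holds in that case.

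*Step 2: break points are frequent.* An explored vertex $x=x_i$, with $i\ge2$ and $h(x)\le3M$, is a *break point* if:

- **(B1)** $x$ is more than $1/2$ higher than each of $x_1,\dots,x_{i-1}$;
- **(B2)** its highest neighbor $y$ is more than $1/2$ higher than $x$;
- **(B3)** $y$ is free.

Let (B3′) be the condition that the component of $y$ in $G_{\ge h(y)}$ has diameter at least $L'$. On $\Omega$, (B3′) implies (B3).

For a deterministic point $x$, conditions (B2) and (B3′) depend only on the points above $h(x)+1/2$. They hold with probability at least some $p_0>0$, uniformly in $L$ and $\lambda\ge\lambda_-$. To see this, take $x=0$. At intensity $\lambda_-$, the good cubes of the preceding proof percolate in a half-space, by the usual Peierls argument. So for some $r$, with positive probability, the graph induced in $\{h>2\}$ has an infinite component meeting $B(0,r)$. Require also that every cube of a grid of mesh $1/(10\sqrt d)$ contained in $\{h>1/2\}\cap B(0,r+5)$ is occupied. Then the highest neighbor of $0$ is above $1/2$ and is joined to that component without going below its own height. Both events are increasing, so Harris–FKG and monotonicity in $\lambda$ give $p_0$.

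For $0\le H\le3M-2$, let $\mathcal F_H$ be generated by the points of height at most $H$. Let $E_H$ be the event that either the exploration never rises above $H$, or some explored vertex with height in $(H,H+2]$ satisfies (B1), (B2) and (B3′). Then $E_H\in\mathcal F_{H+2L'}$. We claim that
$$\mathbb P(E_H\mid\mathcal F_H)\ge p\tag{2}$$
for a constant $p>0$.

Given $\mathcal F_H$, reveal the balls $B(x_1,1),B(x_2,1),\dots$ in turn. The first $i$ balls determine $x_{i+1}$, and the process in the unrevealed region remains Poisson. Put $H_i=\max_{j\le i}h(x_j)$ and
$$W_i=\Big(B(x_i,1)\setminus\bigcup_{j<i}B(x_j,1)\Big)\cap\big\{h>\max(H,H_i+1/2)\big\},$$
with $W_i=\emptyset$ after the exploration ends. Before the $i$-th step, $W_i$ is determined but unrevealed. Therefore
$$\mathbf 1\{W_1,\dots,W_i\text{ contain no point of }\eta\}\,\exp\Big(\lambda\sum_{j\le i}\operatorname{vol}W_j\Big)$$
is a nonnegative martingale of mean one.

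Suppose that $x_N$ is the first explored vertex above $H$. Then $W_1\cup\dots\cup W_N$ contains the cap $B(x_N,1)\cap\{h>h(x_N)+1/2\}$, whose volume is a constant $c_0>0$. The conditional probability that $N$ exists and $W_1,\dots,W_N$ are all unoccupied is thus at most $e^{-\lambda_-c_0}$.

If instead $i\le N$ is the first index with $W_i$ occupied, Lemma 2(ii) shows that $x=x_{i+1}$ is the highest neighbor of $x_i$. It satisfies (B1), and $H<h(x)\le H+2$. Everything revealed so far has height at most $\max(H,H_i+1)<h(x)+1/2$. Hence (B2) and (B3′) hold with conditional probability at least $p_0$. This proves (2) with $p=p_0(1-e^{-\lambda_-c_0})$.

Apply (2) at $H=0,2L',4L',\dots$. With probability at least $1-e^{-cL}$, no $L$ consecutive events fail. If also $\Omega$ holds and the exploration passes height $3M$, then
$$\text{every interval of length }\ell\text{ in }[0,3M]\text{ contains the height of a break point.}\tag{3}$$

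*Step 3: reflection.* Let $z_1,z_2,\dots$ be the break points in order. There are at most $6M$ of them. Put $\xi_j=z_{j+1}^\perp-z_j^\perp$, with $\xi_j=0$ if $z_{j+1}$ does not exist. For $x\in\mathbb R^d$ define the volume-preserving involution
$$\rho_x(u)=\begin{cases}(h(u),\,2x^\perp-u^\perp),&h(u)>h(x)+1/2,\\ u,&\text{otherwise.}\end{cases}$$
Suppose that $x=x_i$ is the $j$-th break point, with highest neighbor $y$, and apply $\rho_x$ to the configuration.

By (B1), the unit balls around $x_1,\dots,x_{i-1}$ are fixed pointwise. So $x_1,\dots,x_i$ and the $S_{i-1}$-route are unchanged. The ball $B(x,1)$ is invariant, so the highest neighbor of $x$ becomes $\rho_x(y)$. This vertex is free, because $\rho_x$ is a height-preserving isometry on $\{h\ge h(y)\}$. Thus $x$ remains a break point.

By Lemma 2(ii), $x_{i+1}=y$. This vertex is free and higher than its predecessors. All later routes therefore pass through $y$, and the rest of the exploration is the exploration of $G_{\ge h(y)}$ from $y$. It is reflected by $\rho_x$, and so are the later break points.

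For a vertex explored before $x$, conditions (B1) and (B2) are unchanged. If they hold, its highest neighbor is one of $x_1,\dots,x_i$. Such a vertex is free if and only if it lies on the $S_{i-1}$-route. Indeed, free explored vertices lie on later routes, and each vertex of this route is joined to the free vertex $x$ without going below its own height. Hence the earlier break points are unchanged.

We have shown that, for fixed $x$, the event that $x$ is the $j$-th break point of $\eta\cup\{0,x\}$ is invariant under $\rho_x$. The law of $\eta$ is also invariant under $\rho_x$. By the Mecke formula, the map that applies $\rho_{z_j}$ when $z_j$ exists, and does nothing otherwise, preserves the law of $\eta$.

This map changes the signs of $\xi_j,\xi_{j+1},\dots$ and fixes the earlier increments. Such sign changes generate all sign changes. Therefore $(\xi_j)$ has the same law as $(\epsilon_j\xi_j)$, where the $\epsilon_j$ are independent uniform signs, independent of $\eta$. Hoeffding's inequality in each coordinate and a union bound give
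$$\mathbb P\Big(\max_j|\xi_j|\le\Delta,\ \ \max_k\Big|\sum_{j\le k}\xi_j\Big|>\Delta\sqrt{ML}\Big)\le e^{-cL}.\tag{4}$$

*Step 4: conclusion.* Assume $\Omega$ and (3). Let $x$ be an explored vertex and $z$ the last break point before it. The route ending at $x$ passes through $z$. Since break points are height records, (3) gives $h(x)\le h(z)+2\ell$, and (1) gives $|x-z|\le\Delta$. If there is no earlier break point, the same argument gives $|x|\le2\Delta$. In particular, $|\xi_j|\le\Delta$ for all $j$. Outside the event in (4),
$$|x^\perp|\le3\Delta+\Delta\sqrt{ML}\le CL^{2d+21/2}\le M/L.\qquad∎$$

### 5.3 Proofs Related to Section 4.3

**Proof of Proposition 3.** We work on the event in Assumption 2. By passing to subsequences, it suffices to treat $\kappa_n>\log^2n$ and $\kappa_n\le\log^2n$ separately.

Suppose first that $\kappa_n>\log^2n$. By a union bound over a net, w.h.p. every ball $B(z,\delta(z)(\log n)^{-1/(2d)})$ centered in a given compact subset of $\{f>0\}$ contains a sample point. This gives (ii) and (iii), since all sample points in such a set are then large. For neighbors $y$ of $x\in K$,
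$$\hat f(y)-\hat f(x)=\langle\nabla f(x),y-x\rangle+o(\delta(x)).$$
The highest neighbor is therefore $x+\delta(x)\big(\nabla f(x)/|\nabla f(x)|+o(1)\big)$. It lies in the cluster of $x$, which proves (i).

From now on $\kappa_n\le\log^2n$. Let $L$ be a power of two in $[\log^2n,2\log^2n)$, and let $M=L^{2d+12}$.

*Step 1: coupling.* Let $z$ lie in $K$ for (i), or in $B(z_0,r)$ for (ii). Use coordinates centered at $z$ with unit length $\delta(z)$. For (i), choose $e=\nabla f(z)/|\nabla f(z)|$ as the first axis. Put $Q=[-5M,5M]^d$ and $\lambda=\lambda_n(z)$. Then $\lambda_-\le\lambda\le L^2$ for some $\lambda_->\lambda_c$ independent of $z$.

Replace $n$ by an independent Poisson sample size of mean $n$. Except with probability $o(n^{-3})$, at most $n^{2/3}$ points are added or removed. Each falls in $Q$ with probability $O(\lambda M^d/n)$. The resulting process has intensity $\lambda(1+O(M\delta(z)))$ on $Q$. It can be coupled with $\eta$ so that their symmetric difference in $Q$ has a Poisson number of points with mean $O(\lambda M^{d+1}\delta(z))$. All points affected by these two changes are declared defects.

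Put $b=\min(a,1/d)/2$. Call two points *tied* if their distance is within $n^{-b}$ of one, or their first coordinates differ by at most $n^{-b}$. Except with probability $o(n^{-3})$, $\eta$ has at most $M^{d+1}$ points in $Q$. Given their number, list them as independent uniform points. Each is tied to an earlier one with conditional probability at most $n^{-b/2}$. We declare such points defects as well.

For each fixed $k$, each of the three sources produces $k$ or more defects with probability $O(n^{-ck})+o(n^{-3})$. Hence there is a constant $q$ such that, with probability at least $1-n^{-2}$, there are at most $q$ defects.

By Assumptions 1 and 2, the connection radius in $Q$ is $1+o(n^{-b})$. In case (i), for $u,v\in Q$,
$$\frac{\hat f(u)-\hat f(v)}{\delta(z)|\nabla f(z)|}=\langle u-v,e\rangle+O\big(Mn^{-a}+M^2\delta(z)\big),$$
and the error is $o(n^{-b})$. The sample graph $G$ is therefore a $q$-perturbation of $G^\circ$ in $Q$. In case (ii) the order is irrelevant, and we order $G$ by the first coordinate.

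We also require the conclusion of Proposition 1, and that of Proposition 2 translated to every starting point in $\eta\cap B(0,M)$. By the Mecke formula, the total failure probability at $z$ is $O(n^{-2})$. The conclusions below thus hold w.h.p. simultaneously for all $z$ in a net of $O(n)$ points with mesh at most $\inf\delta$. Note that $L'\delta(z)=o(n^{-1/d}\log^4n)$.

*Step 2: proof of (i).* Let $x$ be a large sample point with $|x|\le1$ in the coordinates at $z$. In each of $G$ and $G^\circ$, let $S$ be the set of vertices in $B(0,M)$. By Proposition 1(i), $S$-pockets in either graph have diameter less than $L'$. In particular, the component of $x$ is not contained in $S$.

Follow the $S$-route from $x$ in $G$ up to its first vertex outside $B(0,M/2)$, and write it as $v_0,\dots,v_m$. We have $|v_0|\le2L'$, and all steps have length at most $2L'$. By Lemma 1, $v_m$ lies in the cluster of $x$.

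In either graph, for $|w|\le M-L'$ and any level $t$ not above $w$,
$$T_S(w)\ge t\iff\text{the component of }w\text{ among vertices of height at least }t\text{ has diameter at least }L'.$$
The right side depends only on the ordered graph within $L'+2$ of $w$. So if $i<m$ and no defect is within $2L'$ of $v_i$, then $v_i$ is also an outlet of $G^\circ$, with the same successor. A stretch of such steps is an initial segment of an $S$-route in $G^\circ$. By Lemma 2(iii) and Proposition 2, its sideways displacement is at most $M/L$.

Whenever the route comes within $2L'$ of a defect, skip to its last visit before time $m$ within $2L'$ of that defect, and take one more step. This costs a displacement of at most $6L'$, and each defect is used at most once. At most $q+1$ stretches remain. Therefore
$$|v_m^\perp|\le(q+1)M/L+(6q+2)L'=O(M/L).$$
Since $\hat f$ is nondecreasing along the route, $\langle v_m,e\rangle\ge-3L'$. Also $|v_m|=M/2+O(L')$. It follows that
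$$v_m-x=\tfrac M2\big(e+O(1/L)\big).$$
As $M\delta(z)\to0$, the point $x'=v_m$ satisfies (i).

*Step 3: proof of (ii).* Let $\Gamma_z$ be the set from Proposition 1(ii) with $R=M$. Its vertices are large, and one lies within $L'$ of $z$. Every large sample point within unit distance of $z$ is joined to $\Gamma_z$ inside the cube.

If net points $z,z'$ are within three units of each other, then $\Gamma_{z'}$ contains a path of diameter at least $L'$ in the cube at $z$, so it meets $\Gamma_z$. Chaining these sets along line segments in $B(z_0,r)$ proves (ii).

*Step 4: proof of (iii).* Condition on $X_1=z_1$ and $X_2=z_2$, distinct points of $\{f>0\}$. The coupling in Step 1 does not need supercriticality. It can be carried out around both points with independent Poisson processes, and w.h.p. it has no defects and no ties with the centers. Thus the two local graphs agree w.h.p. with independent Poisson graphs with added origins.

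In local units, the diameter threshold for being large tends to infinity and is $o(M)$. The origin of the $i$-th graph exceeds it with probability tending to $\theta(\lambda(z_i))$. When $\kappa=\infty$, this follows from the lower bound $\theta(\lambda_n(z_i))\to1$. Integrating over $z_1,z_2$ shows that the fraction in (iii) has the stated limiting mean and vanishing variance. ∎

### 5.4 Proofs Related to Section 3

**Proof of Theorem 1.** (i) Choose $\varepsilon\in(0,\tau/4)$ so small that the component $V$ of $\{f>f(m_j)-3\varepsilon\}$ containing $m_j$ has compact closure in $U$ and satisfies $f\le f(m_j)$ on $V$. Choose $r$ with $f>f(m_j)-\varepsilon$ on $B(m_j,2r)$.

By Proposition 3(ii), w.h.p. the large points of $B(m_j,r)$ lie in one component of the graph induced on $\{\hat f>f(m_j)-2\varepsilon\}$. This component cannot leave $V$, because edges touching $V$ have length $o(1)$ and $f=f(m_j)-3\varepsilon$ on $\partial V$. So $\hat f$ oscillates on it by less than $\tau$. By $(\ast)$, all large points of $B(m_j,r)$ belong to $\hat C_j$.

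The set $U$ is invariant under gradient ascent. By compactness, the ascent lines from $K\setminus B(m_j,r)$ reach $B(m_j,r/2)$ within bounded length. Until then they remain in a compact subset of $U$ without critical points. Let $K'$ be a compact neighborhood of this subset with the same properties.

Start at a large sample point of $K\setminus B(m_j,r)$ and iterate Proposition 3(i) on $K'$. All iterates belong to one cluster, so they are large. The density increases strictly at each step, so the iteration cannot remain in $K'$ forever. The iterates form an Euler scheme for the Lipschitz field $\nabla f/|\nabla f|$, with step sizes and relative errors that are uniformly $o(1)$. By Gronwall's inequality they stay within $o(1)$ of the ascent line until they enter $B(m_j,r)$. The starting point thus belongs to $\hat C_j$.

Conversely, $\hat C_j$ is connected and contains a large point, so all its points are large. The last assertion follows by applying what we have proved to a compact neighborhood of $K$ and using Proposition 3(ii) on finitely many balls.

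(ii) Let $p_i,p_j$ be the large points nearest to $m_i,m_j$. They are within $o(1)$ of these modes. Suppose that they first share a cluster while $v$ is processed. Either $v$ is one of them, or a merge test between their clusters succeeds. In both cases
$$\hat f(v)\ge\min\{f(m_i),f(m_j)\}-\tau-o(1),$$
and a path joins $p_i$ to $p_j$ through vertices with $\hat f\ge\hat f(v)$.

Since $\tau<\tau_{ij}$, this level is bounded away from zero. The path therefore lies in a fixed compact subset of $\{f>0\}$, and its edges have length $o(1)$. It yields a curve from $m_i$ to $m_j$ on which $f\ge\min\{f(m_i),f(m_j)\}-\tau-o(1)$. This contradicts $\tau<\tau_{ij}$. ∎

**Proof of Theorem 2.** Since $f$ is bounded, w.h.p. every ball of radius $n^{-1/d}\log^4n$ around a sample point contains fewer than $\sqrt n$ sample points. Every connected set containing a point that is not large therefore has fewer than $\sqrt n$ points. So any $J$ connected sets contain at most $J\sqrt n$ points that are not large. Proposition 3(iii) now gives the lower bound $\mathcal E-o_P(1)$.

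For the upper bound, the set $\{x:f(x)>0,\ \lambda(x)=\lambda_c\}$ is empty or is a positive level set of $f$, and hence is null. By Proposition 3(iii), the large points outside $U$ form a vanishing fraction of the sample. Compact subsets of the sets $A_j\cap U$ exhaust $U$ up to arbitrarily small probability. By Theorem 1, the large points in these subsets lie in the corresponding clusters $\hat C_j$, which are distinct. Thus $\mathrm{Err}\le\mathcal E+o_P(1)$.

If $\kappa_n\to\infty$, then $\mathcal E=0$. Otherwise $\kappa_n\le\kappa'<\infty$ along a subsequence. The ToMATo clusters are then connected in the graph with parameter $\kappa'$. The lower bound for that graph applies, and it is positive because $\theta<1$. ∎

**Proof of Theorem 3.** If $\kappa>\lambda_c$, then $U=\{f>0\}$. Each $\hat C_j$ contains a positive fraction of the sample and is kept. Let $K'\subset A_j$ be a compact neighborhood of $K$. By Theorem 1(i), the kept point nearest to any sample point of $K$ is at distance $o(1)$, so it lies in $K'$. It is large by the first paragraph of the preceding proof, and hence belongs to $\hat C_j$. Exhausting the basins by compact sets and using Theorem 1(ii) proves (i).

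If $\kappa<\lambda_c$, Proposition 3(iii) shows that there are $o_P(n)$ large points. All other components have fewer than $\sqrt n$ vertices. ∎

## 6 Conclusions

The merging step of ToMATo carries labels along the gradient flow even on graphs where hill-climbing stops almost immediately. Its limiting error is the fraction of the sample in small components. On the adaptive graph, reassigning those points gives consistency at every supercritical degree.

We have not treated the exactly critical adaptive graph, other scanning orders, or rates of convergence. We also leave open the $k$-nearest neighbor graph with constant $k$. There the edges above a level depend on points below it, so the reflection argument would need to be modified.
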